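# A Characterization of Sufficient Perspectives for Relational Causal Models under Path Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Every independence query about a Relational Causal Model (RCM) is posed from a *perspective*, the item class that serves as the unit of analysis. Markov equivalence of RCMs draws on all perspectives at once. We ask which of them are needed. Under path semantics, we show that a set of perspectives determines the adjacencies of every RCM if and only if it reaches the bottom of every nested hierarchy in the schema. For schemas with attributes on entities and no one-to-one relationships, we also characterize the sets that determine the entire Markov equivalence class. In a many-to-many schema, any single entity class suffices. The characterizations exclude one family, the schemas that reduce to a single many-to-many relationship. They yield a sound and complete discovery algorithm that uses only the given perspectives.

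## 1 INTRODUCTION

An analysis of relational data begins with the choice of a unit. A study of a company may sample employees, products, or business units, and describe everything else relative to the sampled items. It has long been known that this choice matters. Data on groups need not reveal associations among individuals (Robinson, 1950), and the influence of peers can be difficult to identify (Manski, 1993).

Relational Causal Models (RCM) make the unit explicit as the perspective of a query (Maier et al., 2013b). The RCD algorithm (Maier et al., 2013a) propagates orientations across all perspectives. Its authors observed that its bivariate orientation rule sometimes applies from only one perspective, and that PC performs poorly on data flattened from any single perspective. Lee and Honavar (2015) showed that the representation underlying RCD is incomplete. Lee and Honavar (2016) then introduced path semantics, characterized Markov equivalence, and gave the complete algorithm RpCD, which tests each dependency from the perspective of one of its endpoints. Later work addresses imperfect tests (Lee and Honavar, 2019), feedback (Ahsan et al., 2022), latent confounders (Negro et al., 2025), and identification across skeletons (Ejaz and Bareinboim, 2026). To our knowledge, none of this work determines what is lost when some perspectives are unavailable.

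The difficulty is that a remote perspective cannot name an individual item. It sees only overlapping sets of items, and a query fails as soon as it fails on one skeleton. Our main idea is to locate a remote item by *triangulation*. Under path semantics, an item on a cycle of the skeleton is reached along two relational paths, and conditioning on all other paths largely fixes its position.

This paper makes three contributions: (i) a characterization of the sets of perspectives that determine adjacencies (Theorem 10); (ii) a characterization of those that determine the Markov equivalence class, when attributes lie on entities and no relationship is one-to-one (Theorem 12); and (iii) a sound and complete algorithm for such sets (Theorem 16). For schemas that reduce to a single many-to-many relationship, our necessary and sufficient conditions do not meet.

## 2 PRELIMINARIES

We work in the setting of Lee and Honavar (2016), except that $|P|$ counts the *hops* of a path $P$.

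**Relational Domain** The *diagram* of a schema is the bipartite graph with a *link* between each relationship class and each of its (at least two) participating entity classes. We assume that it is connected. A link is a *one-link* or a *many-link* according to its cardinality, and gives two *arcs*, one in each direction. An arc that leaves an entity class along a many-link is *branching*. All other arcs are *functional*.

A *skeleton* is a finite graph of items whose edges instantiate links. Every item has at most one neighbor along each functional arc, and every relationship item has all its participants. Missing participants can be supplied as fresh leaves, so we omit them in constructions.

A *relational path* is a walk in the diagram in which an arc is followed by its reverse only if that reverse is branching. We write $\tilde P$ for the reverse of $P$ and $PQ$ for concatenation. A path is *trivial* if it has no hops and *functional* if all its arcs are. The *label* of a path of items is its sequence of classes. Under path semantics, $P|_i$ is the set of ends of simple paths from $i$ with label $P$. A functional path has at most one instance starting at a given item.

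### 2.1 RELATIONAL CAUSAL MODEL

Let $I_X$ be the item class of an attribute class $X$, and let $\mathcal V_X=[I_X].X$. An RCM $\mathcal M$ is a finite set of dependencies $P.Z\to\mathcal V_X$, with $P$ leading from $I_X$ to $I_Z$, such that always $Z<X$ in some total order of the attribute classes. We call this an *order for* $\mathcal M$. The dependency gives the *adjacency* $(X,P,Z)$, which we identify with $(Z,\tilde P,X)$. On a skeleton, it gives the *ground graph* an edge $k.Z\to i.X$ whenever $k\in P|_i$. Throughout, $h$ bounds the hops of all dependencies under consideration.

**Relational d-separation** A *query* from perspective $B$ has the form $U.X\perp\!\!\!\perp V.Z\mid\mathbf W$, where $\mathbf W$ is a finite set of relational variables and all paths start at $B$. Fix a skeleton and a base item $b$ of class $B$. An *address* of an item $y$ is a path $T$ with $y\in T|_b$. The vertex $y.A$ is *conditioned* if $T.A\in\mathbf W$ for some address $T$ of $y$. A walk in the ground graph is *open* if its colliders are conditioned and its other vertices, including its ends, are not.

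The query *fails* if, for some skeleton and base, an open walk joins $U.X|_b$ to $V.Z|_b$. Otherwise it *holds*. The walk may be a single vertex, since two sets that share an unconditioned variable are dependent. Attaching pendant trees to a skeleton preserves open walks.

Two RCMs are *Markov equivalent* if the same queries hold in both. We use two known facts.

* **(F1)** Two RCMs are Markov equivalent if and only if, on every skeleton, their ground graphs have the same adjacencies and unshielded colliders (Lee and Honavar, 2016, Theorem 3; Verma and Pearl, 1990).
* **(F2)** Suppose an ancestral set contains the conditioned vertices and both ends of an open walk. Then these ends are joined, in the moral graph of that set, by a path of unconditioned vertices (Lauritzen et al., 1990).

## 3 PERSPECTIVES

Let $\mathbf B$ be a non-empty set of item classes.

**Definition 1** (Sufficient Perspectives)**.** We write $\mathcal M\equiv_{\mathbf B}\mathcal M'$ if the two RCMs agree on all queries with perspective in $\mathbf B$. The set $\mathbf B$ *determines adjacencies* if $\mathcal M\equiv_{\mathbf B}\mathcal M'$ always implies equal adjacencies. It is *sufficient* if $\mathcal M\equiv_{\mathbf B}\mathcal M'$ always implies Markov equivalence.

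A class is *pinned* if some functional path, possibly trivial, leads to it from a member of $\mathbf B$. If each student attends one school, then Student pins School, but not conversely.

**The Core of a Schema** Repeatedly delete a class that has exactly one remaining link, provided that the arc leaving it along this link is functional. Fix any outcome and call it the *core*. The deleted classes form *branches*, trees attached to core classes in which all arcs towards the core are functional. Hence some core class is pinned, and a relational path between core classes stays in the core.

A class is *nested* if its route to the core contains a many-link, as that of Student does. A *tip* is a core class with exactly one core link. A tip must be an entity class, and this link must be a many-link.

The core is *dyadic* if it is a path whose only many-links are its two end links. Such a core is a single many-to-many relationship, possibly subdivided. We call $\mathbf B$ *exceptional* if the core is dyadic and some class with attributes is unpinned.

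A core arc $\beta$ is a *successor* of a core arc $\alpha$ if $\alpha\beta$ is a relational path.

**Lemma 2.** *If the core is not dyadic and has an unpinned class, then the successor relation is strongly connected, and some arc has two successors.*

*Proof.* The core has both pinned and unpinned classes, so it has a link. By construction, every core arc has a successor. Let $\mathfrak C$ be a strong component closed under successors. If $\mathfrak C$ contains both arcs of some link, it is closed under reversal, because reversal permutes the strong components. By connectivity, it then contains every core arc.

Otherwise, consider a class met by $\mathfrak C$. Some arc of $\mathfrak C$ enters it, and the arcs leaving along all its other core links belong to $\mathfrak C$. Thus $\mathfrak C$ orients the whole core with in-degree one and out-degree at least one everywhere, so the core is a cycle. The opposite arcs are not successors of arcs in $\mathfrak C$, so they are functional. Then every core class is pinned, a contradiction.

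Finally, suppose that every arc has one successor. Then each core class is a tip, or has two core links and leaves along both by functional arcs. The core is therefore dyadic or a cycle of one-links, and both are excluded. □

**Lemma 3.** *Suppose all nested classes are pinned. Delete the branches of each unpinned core class and move their attribute classes to that class. This gives a correspondence of RCMs and of queries from $\mathbf B$ that preserves adjacencies and answers. In the resulting* reduced *schema, every unpinned class lies in the core and has only core links.*

*Proof.* Let $I$ be an unpinned core class. Its branches contain no pinned class, so they avoid $\mathbf B$ and consist of one-links. Attaching pendant trees preserves open walks, so we may restrict attention to skeletons in which every $I$-item carries a complete copy of these branches. A simple path can use such a copy only at its beginning or end, and only in one way. Contracting the copies therefore preserves ground edges and terminal sets in the component of the base.

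An unpinned class outside the core is not nested. It is joined by one-links to its core class, which is thus unpinned too. So all such classes are deleted. □

## 4 MARKOV EQUIVALENCE FROM A SET OF PERSPECTIVES

To distinguish two RCMs, we need a query that fails in one of them on some skeleton and holds in the other on every skeleton. We first develop such queries and then derive the characterizations.

### 4.1 SEALED QUERIES AND FORKS

Fix an order for $\mathcal M$ and a perspective. Let $\mathbf W(X,N)=\{T.A\mid A<X,\ |T|\le N\}$.

**Lemma 4.** *The query $U.X\perp\!\!\!\perp V.A\mid\mathbf W(X,|U|+h)$ holds in $\mathcal M$ if $A<X$. It also holds if $A=X$ and $U|_b\cap V|_b$ is empty for every skeleton and base.*

*Proof.* Apply (F2) to the vertices with attribute class at most $X$. In their moral graph, the neighbors of an $X$-vertex are its parents. All parents of $U.X|_b$ are conditioned. □

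Now let $Z<X$. Let $\mathbf U\ni U$ and $\mathbf V\ni V$ be finite sets of paths to $I_X$ and $I_Z$, respectively. Let $L$ be their maximum length, and put $N=4L+4h$. The corresponding *sealed query* is

$$U.X\perp\!\!\!\perp V.Z\ \big|\ \{T.A\mid A\le X,\ |T|\le N\}\setminus(\mathbf U.X\cup\mathbf V.Z).$$

An item is *$\mathbf U$-confined* if it has an address of length at most $N$ and all such addresses lie in $\mathbf U$. We define $\mathbf V$-confined items likewise.

**Lemma 5.** *If a sealed query fails in $\mathcal M$, then some skeleton with a base contains a* chain *$x,z_0,\dots,z_n$ with the following properties.*

1. *The item $x$ is $\mathbf U$-confined and has address $U$.*
2. *Each $z_t$ is $\mathbf V$-confined, and $z_n$ has address $V$.*
3. *There is an edge $z_0.Z\to x.X$, and each pair $z_t.Z$, $z_{t+1}.Z$ has a common child of attribute class at most $X$.*

*Proof.* In the moral graph used above, take a shortest unconditioned path from $U.X|_b$ to $V.Z|_b$. Consecutive vertices belong to items within distance $2h$. By induction, each of these items has an address of length at most $L+2h$. Being unconditioned, the vertex is then the $X$-vertex of a $\mathbf U$-confined item or the $Z$-vertex of a $\mathbf V$-confined item, and the address has length at most $L$. The neighbors of an $X$-vertex are its parents, which are pairwise adjacent. Hence no interior vertex is an $X$-vertex. □

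A *fork at $Z$* is a pair of dependencies $F.Z\to\mathcal V_A$ and $F'.Z\to\mathcal V_A$, possibly equal. Its *tree* consists of copies of $F$ and $F'$ that start at one item, the *apex*, and are glued along their longest common functional prefix. Its *span* is the label $S$ of the path between the ends of the two copies. In any skeleton, two parents of one vertex along $F$ and $F'$ lie within distance $|S|$, since their paths must share that prefix.

The next lemma is a remote form of relational bivariate orientation (Maier et al., 2013a).

**Lemma 6.** *Suppose $\mathcal M$ has a fork at $Z$ with effect $A$ and non-trivial span, and every edge at either end of its tree leaves that end along a branching arc. If $A<Z$ in an order for $\mathcal M'$, then $\mathcal M\not\equiv_{\mathbf B}\mathcal M'$.*

*Proof.* Take a path of items with any label $U$ from a member of $\mathbf B$ to $I_Z$, ending at $z_0$. Append copies of the tree in series, the $t$-th having ends $z_{t-1},z_t$ and apex $w_t$. By hypothesis, this respects the cardinalities. Each item has one address. Stop at the first $w_n$ whose address $V$ is longer than $|U|+h$.

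Form $U.Z\perp\!\!\!\perp V.A\mid\mathbf W(Z,|U|+h)$ using the order for $\mathcal M'$. It holds in $\mathcal M'$ by Lemma 4. In $\mathcal M$, the walk $z_0.Z\to w_1.A\leftarrow z_1.Z\to\cdots\to w_n.A$ is open. □

### 4.2 PROBES

In this subsection, all nested classes are pinned, the schema is reduced, and $\mathbf B$ is not exceptional. Fix $Z<X$ in an order for $\mathcal M$, and a path $P$ from $I_X$ to $I_Z$ such that $|P|\le h$ and $(X,P,Z)$ is *not* an adjacency of $\mathcal M$.

**Definition 7** (Probe)**.** A *probe* for $(X,P,Z)$ consists of a sealed query from $\mathbf B$ that holds in $\mathcal M$, and a skeleton with items $b$, $i\in U|_b$, and $k\in P|_i$ such that $i.X$ and $k.Z$ are unconditioned. It is *direct* if $k\in V|_b$. It *uses a fork* with effect $A$ if the skeleton contains the tree of that fork, with apex $w$ and ends $k$ and $q\in V|_b$, such that $w.A$ is conditioned and $q.Z$ is not.

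**Lemma 8.** *If $I_X$ or $I_Z$ is pinned, there is a direct probe.*

*Proof.* Suppose a functional path $Q$ leads from $\mathbf B$ to $I_X$. Starting from $i$, glue copies of $\tilde Q$ and $P$ along their longest common functional prefix, and call their ends $b$ and $k$. Let $V$ be the address of $k$. Take $U=Q$, $\mathbf U=\{Q\}$, and $\mathbf V=\{V\}$.

Suppose that a chain exists in some skeleton. Let $\mathbf q$ be the unique instance of $Q$ from the base, and let $\mathbf d$ be a path from $x$ to $z_0$ that instantiates a dependency. If $\mathbf q\cup\mathbf d$ had a cycle, a detour along $\mathbf d$ would give a second path from the base to $x$. By confinement its label would be $Q$, which is impossible.

So $\mathbf d$ runs back along $\mathbf q$ and then ends or leaves it for good. The path from the base to $z_0$ in this tree has label $V$. Since $Q$ is functional, that path follows $\mathbf q$ for exactly the longest common prefix of $Q$ and $V$. Thus $Q$ and $V$ determine the label of $\mathbf d$, and our construction shows that it is $P$. This is a contradiction.

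The argument used only that $x$ and $z_0$ are confined, so the case of $I_Z$ is symmetric. □

When neither class is pinned, we place $i$ and $k$ on a long cycle. One ambiguity remains: two items that hang off a shorter cycle can have the same addresses. We remove it by requiring the query to cross a fork of maximum span.

Call $(X,P,Z)$ *masked* if $I_X$ and $I_Z$ are unpinned tips and $\mathcal M$ has a dependency $\tilde GGP.Z\to\mathcal V_X$ with $G$ non-trivial. A fork at $Z$ is *widest* if its span is longest among the forks at $Z$ with effect at most $X$.

**Lemma 9.** *Suppose $I_X$ and $I_Z$ are unpinned. If $(X,P,Z)$ is not masked, it has a direct probe. If it is masked, it has a probe that uses any prescribed widest fork.*

*Proof.* Let $S$ be the span of the prescribed fork in the masked case, and trivial otherwise. Put $p=|P|$ and $D=|S|$. In the masked case, every non-trivial dependency $T.Z\to\mathcal V_X$ starts with a branching arc, so it forms a fork of span $\tilde TT$ with itself. Hence

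$$D>0\quad\text{and}\quad|T|\le D/2\ \text{ for every dependency }T.Z\to\mathcal V_X.\tag{1}$$

*Step 1: Construction.* By Lemma 2, there are two paths $\Lambda_\ell,\Lambda_r$ of a common length $s$ from a member of $\mathbf B$ that differ only in their last arcs, both core arcs. Call their extensions *left* and *right* paths, respectively. Strong connectivity allows such extensions to be arbitrarily long and to end with any given core path.

Choose a left path $U$ and a right path $V$, both longer than $s+2h$, such that $UPS\tilde V$ is a relational path and the following hold.

* (a) If $I_Z$ is not a tip, then $UP$ and $V$ have different last arcs.
* (b) If $I_Z$ is a tip and $I_X$ is not, then $U$ and $V\tilde P$ have different last arcs.
* (c) In the masked case, the longest common suffix of $U$ and $V\tilde S\tilde P$ is shorter than $D/2$.

For (a) and (b), use a second core link. For (c), we claim that there are two core paths of length $2|G|$ from $I_X$. Otherwise each arc of $\tilde GG$ would have only the cyclically next one as a successor, contrary to Lemma 2. One of the two is not a prefix of $PS$, and we let $U$ end with its reverse. This gives (c), because $2|G|\le D/2$.

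Glue copies of $U$ and $V$ along their first $s-1$ arcs. Join their ends $i$ and $q$ by a copy of $P$ from $i$ to $k$ followed by a copy of $S$ from $k$ to $q$. In the masked case, extend the copy of $S$ to the tree of the fork. Take

$$\mathbf U=\{U,\ V\tilde S\tilde P\},\qquad\mathbf V=\{UP,\ UPS,\ V\tilde S,\ V\}.$$

These contain all addresses of $i$ and of $k,q$, so $i.X$, $k.Z$, and $q.Z$ are unconditioned.

The apex vertex $w.A$ is conditioned. This is clear if $A\ne X$. If $A=X$, it could be unconditioned only if the left address of $w$ were $U$, that is, if $w=i=k$. Then $P$ would be trivial and $(X,P,Z)$ would be an adjacency.

It remains to show that no skeleton contains a chain. Suppose one does.

*Step 2: Addresses along the chain.* Let $\mathbf d$ be a path from $x$ to $z_0$ that instantiates a dependency. Let $\mathbf e_t$ be a shortest path from $z_t$ to $z_{t+1}$. It has at most $2h$ hops, and at most $D$ in the masked case.

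Follow a path with label $V$ to $z_n$ until it first meets $\mathbf d\cup\bigcup_t\mathbf e_t$, say at $c_r$ after $t_r$ hops. Every item of this union is within $2h$ hops of a chain item, hence more than $s$ hops from the base. Continuing to such a chain item gives a right address, and right addresses of chain items have length at least $|V|$. Thus $t_r\ge|V|-2h$.

Let $\mathcal H$ be the union together with the rest of the path to $z_n$. Every item of $\mathcal H$ is within $2h$ hops of a chain item inside $\mathcal H$. Let a path with label $U$ to $x$ first meet $\mathcal H$ at $c_\ell$, after $t_\ell>s$ hops. Since $t_\ell,t_r\le L$, confinement gives the following.

> (∗) Every simple path in $\mathcal H$ of length at most $3L+4h$ from $c_\ell$ (respectively $c_r$) to a chain item extends to a left (respectively right) address. This address lies in $\mathbf U$ for $x$, and in $\mathbf V$ for each $z_t$.

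Put $\rho(y)=t_r+\operatorname{dist}_{\mathcal H}(c_r,y)$. Then $\rho(z_n)\le|V|$, and $\rho$ changes by at most $2h$ between consecutive chain items. By (∗) and induction, $\rho(y)$ is the length of a right path in $\mathbf U$ or $\mathbf V$ for every chain item $y$. In particular, all of $\mathcal H$ lies within $L+2h$ hops of $c_r$, so the paths used below are short enough for (∗).

*Step 3: The unmasked case.* Here $\mathbf U=\{U,V\tilde P\}$ and $\mathbf V=\{UP,V\}$. Follow the left path to $x$ until it first meets $\mathbf d$. Continuing to either end of $\mathbf d$ gives a left address, which must be $U$ for $x$ and $UP$ for $z_0$. So $\mathbf d$ has label $\tilde GGP$ for a suffix $G$ of $U$. The suffix is non-trivial, since $(X,P,Z)$ is not an adjacency.

The same argument with the right path to $x$ from Step 2 shows that the label is $P\tilde G'G'$ for a suffix $G'$ of $V$, where $|G'|=|G|$. Thus $UP$ and $V$ have the same last arc, and so do $U$ and $V\tilde P$. By (a) and (b), both classes are tips. Hence $(X,P,Z)$ is masked, a contradiction.

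*Step 4: The masked case.* The permitted address lengths are as follows.

| Item | Left | Right |
|---|---|---|
| $x$ | $\lvert U\rvert$ | $\lvert V\rvert+D+p$ |
| $z_t$ | $\lvert U\rvert+p$ or $\lvert U\rvert+p+D$ | $\lvert V\rvert$ or $\lvert V\rvert+D$ |

By (1), $\rho(z_0)\ge\rho(x)-D/2>|V|=\rho(z_n)$. Hence there are consecutive items $z=z_t$ and $z^+=z_{t+1}$ with $\rho(z)=|V|+D$ and $\rho(z^+)=|V|$. The path $\mathbf e_t$ then has exactly $D$ hops, and $\rho$ is strictly monotone along it. So $\mathcal H$ has a breadth-first tree $\mathcal T$, rooted at $c_r$, that contains $\mathbf e_t$ and in which $z$ descends from $z^+$.

Call the path in $\mathcal T$ from $c_\ell$ to $c_r$ the *spine*. Let $\theta(y)$ be the distance in $\mathcal T$ from $y$ to the spine, and put $\lambda(y)=t_\ell+\operatorname{dist}_{\mathcal T}(c_\ell,y)$. For a constant $\kappa$,

$$\lambda(y)+\rho(y)=\kappa+2\theta(y).$$

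We first show that $x$ and $z^+$ lie on the spine. We have $\lambda(x)+\rho(x)=\kappa_0$, where $\kappa_0=|U|+|V|+D+p$. The two addresses of $x$ share their last $\theta(x)$ arcs, so (c) gives $\kappa>\kappa_0-D$. Therefore $\lambda(z^+)\ge\kappa-|V|>|U|+p$, which forces $\lambda(z^+)=|U|+p+D$. If $z^+$ were off the spine, then $\lambda(z)=\lambda(z^+)+D$ would not be permitted. So $z^+$ is on the spine, $\kappa=\kappa_0$, and $x$ is on the spine too.

Going from $c_\ell$, let $y$ and $y'$ be the first and last items of the spine that lie on $\mathbf d$. Say they are $a$ and $a'$ hops from $x$ along $\mathbf d$. Continuing from them along $\mathbf d$ to $x$ shows that

$$\lambda(y)=|U|-a,\qquad\rho(y')=|V|+D+p-a'>|V|.$$

In particular, $y'$ precedes $z^+$. Continuing instead to $z_0$ gives a left address of length $|U|+|\mathbf d|-2a$ and a right address of length $|V|+D+p+|\mathbf d|-2a'$. Since $|\mathbf d|\le D/2$, these lengths must be $|U|+p$ and $|V|+D$. Thus $|\mathbf d|=p+2a$ and $a'=p+a$.

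Finally, follow the spine to $y$, then $\mathbf d$ to $y'$, then the spine to $z^+$. This path is simple, and gives $z^+$ a left address of length

$$\lambda(y)+p+\rho(y')-|V|=|U|+p+D-2a.$$

As $2a<D$, we get $a=0$. So $U$ followed by the label of $\mathbf d$ is the address $UP$ of $z_0$. Hence $\mathbf d$ has label $P$, a contradiction. □

### 4.3 PERSPECTIVES THAT DETERMINE ADJACENCIES

For the necessity statements in Theorems 10 and 12, we assume that each entity class has at least two attribute classes. Sufficiency needs no such assumption.

**Theorem 10.** *A non-exceptional set $\mathbf B$ determines adjacencies if and only if every nested class is pinned. The condition is also necessary when $\mathbf B$ is exceptional.*

*Proof.* (If part) Pass to the reduced schema, and let $\mathcal M\equiv_{\mathbf B}\mathcal M'$. Call an adjacency of exactly one of the models a *discrepancy*. A discrepancy has no direct probe in the model that lacks it, since the edge between $i.X$ and $k.Z$ would make the query fail in the other model. By Lemmas 8 and 9, every discrepancy is masked in the model that lacks it. In particular, it joins two unpinned tips.

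Suppose $(X,P,Z)$ is a longest discrepancy, absent from $\mathcal M$, with $Z<X$ in an order for $\mathcal M$. Take a widest fork at $Z$, with effect $A$ and paths satisfying $|F|\ge|F'|$. By (1) and masking, $2|F|\ge D>2|P|$.

If $I_A$ is an unpinned tip, then $F$ starts with a branching arc. We may then take $F'=F$, and $(A,F,Z)$ is too long to be a discrepancy. Otherwise no discrepancy involves $A$. In either case, both adjacencies of the fork occur in $\mathcal M'$.

The only link of $I_Z$ is a many-link, so Lemma 6 shows that $\mathcal M'$ also directs these adjacencies from $Z$ to $A$. Consider the probe that uses this fork. Its query holds in $\mathcal M$, while the walk $i.X-k.Z\to w.A\leftarrow q.Z$ is open in $\mathcal M'$ whichever way the first edge points. This is a contradiction.

(Only if part) Suppose a nested class is unpinned. The first many-link on its route to the core leads from a relationship class $R$ to an entity class $E$. Let $\Delta$ be the part of the branch cut off by this link. Every class of $\Delta$ reaches $R$, and then the unpinned class, by functional arcs. So $\Delta$ avoids $\mathbf B$.

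Choose an entity class $J$ in $\Delta$ with attribute classes $X$ and $Z$, and let $G$ be the path from $E$ down to $J$. Compare an own effect with a peer effect:

$$\mathcal M=\{\mathcal V_Z\to\mathcal V_X\},\qquad\mathcal M'=\{\tilde GG.Z\to\mathcal V_X\}.$$

All $J$-items below an $E$-item $e$ have the same addresses, namely those of $e$ followed by $G$. Suppose a query fails in either model through a non-trivial open walk. This walk stays below a single $e$. If its ends have the same attribute class, its first vertex lies in both terminal sets, and the query fails in both models. Otherwise, attach another copy of $G$ to $e$. Each model now has an edge from a $Z$-vertex below $e$ to an $X$-vertex below $e$, and the query again fails in both. Hence $\mathcal M\equiv_{\mathbf B}\mathcal M'$. □

Thus, outside the exceptional case, the familiar confusion of own and peer effects in grouped data is the *only* obstacle to finding all adjacencies from one perspective.

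### 4.4 PERSPECTIVES THAT DETERMINE THE EQUIVALENCE CLASS

A schema is *entity-centered* if only entity classes have attributes and every relationship class has at most one one-link. Attributes of a many-to-many relationship can be accommodated by placing them on a new participant with a one-link. In this subsection, the schema is entity-centered and $\mathbf B$ consists of entity classes.

**Definition 11** (Bypass)**.** A *reference* is a functional path $K=[I,R,J]$ between entity classes. A *bypass* of $K$ is a functional path from $I$ to a pinned entity class that does not begin with $K$. It may be trivial.

Every non-trivial functional path between entity classes is a sequence of references, so it ends in a many-link.

**Theorem 12.** *A non-exceptional set $\mathbf B$ is sufficient if and only if every reference has a bypass. The condition is also necessary when $\mathbf B$ is exceptional.*

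*Proof.* (If part) We first check that all nested classes are pinned. Otherwise, take $\Delta$ as in the previous proof and a leaf $I$ of the diagram in $\Delta$. It is an unpinned entity class, attached by a one-link to a relationship class in $\Delta$. That class is binary, since a further participant away from the core would need a second one-link. So $I$ has exactly one reference, and it has no bypass.

Now let $\mathcal M\equiv_{\mathbf B}\mathcal M'$. By Theorem 10, the models have the same adjacencies.

*Step 1: Non-trivial paths have the same direction.* Suppose $(X,P,Y)$, with $P$ non-trivial, is directed $X\to Y$ in $\mathcal M'$ and $Y\to X$ in $\mathcal M$. If both $P$ and $\tilde P$ start with branching arcs, apply Lemma 6 to the fork that this dependency of $\mathcal M'$ forms with itself. This gives a contradiction.

By symmetry, we may therefore assume that $P$ begins with a reference $K$. Let $G$ be a bypass of $K$, and let $Q$ be a functional path from $\mathbf B$ to the last class of $G$. Build a skeleton as follows.

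1. Join distinct items $i$ and $k$ to a common item by copies of $K$, and continue along the rest of $P$ to an item $j$.
2. Attach copies of $G$ to $i$ and $k$, reusing their relationship items if $G$ and $K$ have the same first arc. Call the ends $i'$ and $k'$, and let $C$ be the label of the path between them.
3. If $G$ is non-trivial, join $i'$ to $k'$ by a second, fresh copy of $C$.
4. Attach a copy of $Q$ that ends at $i'$, and take its start as the base.

The last two attachments are made along many-links, so the cardinalities are respected. The items $i$ and $k$ have addresses $U=Q\tilde G$ and $V=QC\tilde G$.

No item of any skeleton has both addresses. Indeed, $Q$ and $G$ are functional, so its path with label $V$ would visit the same item before and after $C$. By Lemma 4, $U.X\perp\!\!\!\perp V.X\mid\mathbf W(X,|U|+h)$ holds in $\mathcal M$. But $i.X\to j.Y\leftarrow k.X$ is open in $\mathcal M'$, a contradiction.

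*Step 2: Unshielded colliders agree.* Suppose, without loss of generality, that $i.X\to j.Y\leftarrow k.Z$ is an unshielded collider under $\mathcal M'$ but not under $\mathcal M$, and that $Z\le X$ in an order for $\mathcal M$. Then $Y<X$, so the models direct $X-Y$ differently. By Step 1, only the trivial path joins $X$ and $Y$, so $j=i$. Also $Z\ne X$, since otherwise $k=j=i$.

Let $P.Z\to\mathcal V_Y$ be a dependency of $\mathcal M'$ with $k\in P|_i$. The triple is unshielded, so $(X,P,Z)$ is not an adjacency. Pass to the reduced schema and take a probe for it in $\mathcal M$. If the probe uses a fork, that fork also belongs to $\mathcal M'$ by Lemma 6.

In the skeleton of the probe, $i.Y$ is conditioned. Hence $i.X\to i.Y\leftarrow k.Z$, continued by $k.Z\to w.A\leftarrow q.Z$ if there is a fork, is open in $\mathcal M'$. This is a contradiction. By (F1), the models are Markov equivalent.

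(Only if part) Suppose $K=[I,R,J]$ has no bypass. Take $X$ on $I$ and $Y$ on $J$, and compare $\{K.Y\to\mathcal V_X\}$ with its reversal. Their ground graphs consist of stars centered at $J$-items, and by (F1) the models are not Markov equivalent.

They can disagree on a query only through an open walk between two leaves $i.X$ and $k.X$ of one star. Such a query has the form $U.X\perp\!\!\!\perp V.X\mid\mathbf W$, where $i\in U|_b$, $k\in V|_b$, and neither variable is in $\mathbf W$. It suffices to construct an item whose addresses are exactly $U$ and $V$, for then the query fails in both models. We adapt the intersectability criterion of Lee and Honavar (2015).

We may assume that $U\ne V$ and $|U|\le|V|$. Let $\alpha$ be their longest common functional prefix, and $\beta$ their longest common suffix with functional reverse.

Suppose $|\alpha|+|\beta|\ge|U|$. Then $U=U_1U_2$ for a prefix $U_1$ of $\alpha$ and a suffix $U_2$ of $\beta$, and $|V|>|U|$. The class at the junction is pinned. It is an entity class, since otherwise $U$ would enter and leave it along its only one-link. As $\tilde U_2$ is not a bypass, it begins with $K$, and so leads from $i$ and $k$ to the same item. The path to $k$ with label $V$ visits this item after $|U_1|$ hops and again after $|V|-|U_2|$ hops, which is impossible.

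Hence $|\alpha|+|\beta|<|U|$. Gluing copies of $U$ and $V$ along $\alpha$ and $\beta$ gives the required item. □

**Corollary 13.** *In an entity-centered schema with only many-links, other than a single binary relationship, every single entity class is a sufficient perspective.*

For another example, suppose employees develop products (many-to-many) and each product is funded by one business unit. Any one perspective determines all adjacencies, and a set is sufficient exactly when it contains Product. If instead each sale refers to a customer, a product, and a store, a set is sufficient exactly when it contains Sale or two of the other three classes.

### 4.5 THE ROLE OF CYCLES

Corollary 13 depends on skeletons with cycles. Without them, the number of entity perspectives needed rises from one to all.

**Proposition 14.** *Suppose all links are many-links and queries are evaluated only on skeletons that are forests. A set of entity classes that omits an entity class $I$ with two attribute classes does not determine adjacencies.*

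*Proof.* For $X$ and $Z$ on $I$, let $\mathcal M$ contain $[I,R,J,R,I].Z\to\mathcal V_X$ for every path $[I,R,J]$. Let $\mathcal M'$ also contain $\mathcal V_Z\to\mathcal V_X$. Open walks of $\mathcal M$ are open in $\mathcal M'$.

Conversely, take an open walk of $\mathcal M'$ on a forest. Grow a sufficiently deep tree from the base, giving each entity two children along each arc and each relationship all its participants. The automorphisms of this rooted tree are transitive on the items with a given address.

Each edge of the walk has a counterpart under $\mathcal M$ in this tree, with the same addresses and attributes. For an edge of $\mathcal M$, embed the two paths from the base to its ends. For an added edge, the common address ends in some $[J,R,I]$, and we use two items below one $J$-item. By transitivity, the counterparts can be joined into a walk. It is open, because conditioning depends only on addresses. □

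One-to-one relationships can have the opposite effect. In the next schema, any one perspective pins every class, and yet no entity class can be omitted.

**Proposition 15.** *Suppose the diagram is a cycle of one-links and each entity class has three attribute classes. Then every sufficient set contains all entity classes.*

*Proof.* Let $I\notin\mathbf B$ be an entity class. Write one lap of the diagram from $I$ as $C=PQ$, with $P=[I,R,J]$. Take $Z,A,X$ on $I$ and $Y$ on $J$. Both models contain

$$\{\mathcal V_Z,\ C.Z,\ \tilde C.Z\}\to\mathcal V_A,\qquad\{\mathcal V_A,\ C.Z,\ \tilde C.Z\}\to\mathcal V_X,\qquad\{\tilde P.A,\ Q.Z,\ \tilde P\tilde C.Z\}\to\mathcal V_Y.$$

In addition, $\mathcal M$ has $P.Y\to\mathcal V_X$ and $\mathcal M'$ has its reversal.

The components of a skeleton are paths and cycles. Except on a cycle of one lap, adjacent $X$- and $Y$-vertices have the same other parents, so the ground graphs are Markov equivalent. On a cycle of one lap, the only non-adjacent pair among the four vertices is $i.X,i.Z$, and only $\mathcal M'$ has a collider at the $Y$-vertex between them. So the models are not Markov equivalent.

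Let $\alpha$ and $\beta$ be the two addresses of $i$ on that cycle. A query from $\mathbf B$ that distinguishes the models must relate $\alpha.X$ or $\beta.X$ to $\alpha.Z$ or $\beta.Z$, and condition on none of these four variables.

Cut the cycle at $i$, creating items $i_\alpha$ and $i_\beta$ with one address each. Both models have the edges $i_\beta.Z\to i_\alpha.X$ and $i_\alpha.Z\to i_\beta.X$. In both, one of the walks

$$i_\alpha.X\leftarrow i_\alpha.A\leftarrow i_\alpha.Z,\qquad i_\alpha.X\leftarrow i_\beta.Z\to i_\alpha.A\leftarrow i_\alpha.Z$$

is open, and likewise with $\alpha$ and $\beta$ exchanged. So every such query fails in both models. □

## 5 CAUSAL DISCOVERY ALGORITHM

As for RpCD, assume a known hop threshold $h$ and an oracle that answers queries according to the true RCM. Our oracle accepts only perspectives in $\mathbf B$. Algorithm 1 relies on two procedures of Lee and Honavar (2016): their test for Markov equivalence, and their construction of the completed partially-directed RCM (CPRCM) of a class.

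**Algorithm 1** Discovery from a set of perspectives

```
Input: schema, perspectives B, oracle, hop threshold h
1: list one RCM from each Markov equivalence class with at most h hops
2: M := the first RCM in the list
3: for every other M' in the list do
4:    build a query from B that separates M and M' (Theorems 10 and 12)
5:    ask the oracle, unless the answer is already stored
6:    if the answer agrees with M' then M := M'
7: return the CPRCM of M
```

**Theorem 16** (Soundness and Completeness)**.** *Let the schema be entity-centered, and let $\mathbf B$ be a non-exceptional set of entity classes for which every reference has a bypass. Then Algorithm 1 returns the CPRCM of the true RCM. With $m$ attribute classes, $c$ candidate dependencies, and $l$ links, it asks $O(2^mc^4)$ queries, whose paths have $O(h+l)$ hops.*

*Proof.* For two inequivalent models, the proofs above construct a query and establish its answer in each. So Lines 4 and 6 need no general procedure for relational d-separation. The representative of the true class agrees with every answer. It is therefore adopted when reached and never replaced.

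With fixed tie-breaking, each query is determined by a set of attribute classes and at most four candidate dependencies: the tested one, a masking one, and the two of a fork. Any core arc can be reached from any other in at most $2l$ successor steps, and the functional paths used can be chosen with $O(l)$ hops. This gives the length bound. □

## 6 SUMMARY AND DISCUSSION

We asked how much of the structure of an RCM can be learned from a restricted set of perspectives. Apart from dyadic schemas, only unobserved nesting hides an adjacency. In entity-centered schemas, the only further obstacle to learning the equivalence class is a many-to-one reference without a bypass. A single perspective often suffices, because cycles in the skeleton give remote items several addresses.

Several questions remain open. (i) For a dyadic core, the conditions of Theorems 10 and 12 are necessary, and they suffice once every class with attributes is pinned. We have not settled the cases in between, including a lone many-to-many relationship seen from one side. (ii) Theorem 10 allows one-to-one relationships, but Proposition 15 shows that Theorem 12 does not extend to them unchanged. (iii) Our results concern an oracle that quantifies over all skeletons. Probes have large conditioning sets, and Algorithm 1 enumerates models, so efficient and statistically reliable versions remain to be developed. (iv) Under bridge burning semantics, a short address can suppress a longer one, and a different argument would be needed.
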